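\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\NN}{\mathcal{NN}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of Consistency for Large Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhan and Xia bound the error of norm-penalized least squares over deep ReLU networks when the regression function is a hierarchical composition of H\"older functions. Their bound does not deteriorate as the width grows. We give a short, self-contained proof. One exponential moment controls the noise for all networks at once, and one hidden layer, read off from a Fourier series, approximates each level of the composition. No approximation or complexity theorem for neural networks is assumed. The proof gives a strictly better exponent for the same estimator. An additional counting argument gives the same rate for the prediction error, without truncating the estimator.
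\end{abstract}

\section{Introduction}

Neural networks are often fitted with many more parameters than observations. Error bounds that count parameters, such as those of \citet{SH} and \citet{KL}, do not apply to such fits. One can instead penalize the size of the weights and seek a bound that holds however wide the network is.

The main theorem of \citet[Theorem 1]{ZX} is a bound of this kind. Let $\hat m$ be the penalized least squares estimator over networks of depth $L$ and width $W\gtrsim n^{c(\cP)}$, and let the regression function $m$ belong to a hierarchical composition model. The theorem states that
\begin{equation}\label{eq:ZX}
 \|\hat m-m\|_n^2\lesssim
 \max\Big\{(LW)^{-2\alpha_1},\ (n/L)^{-\frac{\beta_1}{2\beta_1+1}}\Big\}
\end{equation}
with high probability and in expectation. The notation is explained in Section~\ref{sec:main}. Their Theorem 2 states the same high-probability bound for the prediction error.

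Their proof of \eqref{eq:ZX} imports two approximation theorems for deep networks \citep{JWY,FGZ}, the complexity bound of \citet{GRS}, and the Borell--Sudakov--Tsirelson inequality. It joins them by means of clipping layers, a preliminary bound on the penalty of $\hat m$, and a dyadic decomposition of the possible penalty values. This suggests a question.

\begin{center}
\textit{How much of this machinery does the theorem need?}
\end{center}

It turns out that Taylor's formula, Parseval's identity and Markov's inequality are enough. We make two contributions.

\begin{itemize}
\item We prove \eqref{eq:ZX} from these tools, with a better exponent. The proof consists of three short lemmas and one expansion of a square. The penalty is linear in the scale of a network, so a single good event serves every scale. A crude Fourier estimate already beats the approximation rate behind \eqref{eq:ZX}, so no network for multiplication or localization is needed.

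\item We prove the prediction error bound with one further lemma. For this bound \citet{ZX} refer to their proof for Huber regression, which uses a Lipschitz loss and truncated networks. We treat the squared loss and the untruncated estimator directly.
\end{itemize}

Their separate results on robust regression, classification and random forests are not considered here.

\subsection{Related work}

\citet{JWY} approximate H\"older functions under a norm constraint by building networks for squares, products, a partition of unity and local Taylor polynomials. \citet{ZX} compose these networks. \citet{HFRP} follow the same route for Frobenius norm constraints, with bounded responses and clipped outputs. For a single H\"older function, \citet{YZ25,YZ24} obtain sharper rates than ours by harmonic analysis on the sphere. Our approximation step is closest to \citet{MZ}, who pass through a trigonometric polynomial and then apply the random sampling method of \citet{Barron} and \citet{KB}. Since we can afford a large width, we replace their multiscale estimate by one use of Cauchy--Schwarz, and the sampling by linear interpolation. Stacking shallow networks to learn compositions also appears in \citet{JCW}.

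On the statistical side, the layer-by-layer exponential moment is due to \citet{GRS}, and it rests on the contraction principle of \citet{LT}. We use it as a tail bound, allow arbitrary biases, and include the proof of contraction. Separating the scale of a network from its direction, and then arguing as for the lasso, is the approach of \citet{TXL}.

Lemma~\ref{lem:norms}, which is needed only for the prediction error, is an inequality of the type proved by \citet{SST}. Our proof of it uses the halving argument of \citet{AHHM}, which \citet{AMMSW} also apply to real-valued classes. The individual ideas are therefore known. What we add is a combination in which each can be proved in a few lines.

\subsection{Notations}

We write $y_+=\max\{y,0\}$, applied coordinatewise to vectors. The $\ell^p$ norm of a vector is $|\cdot|_p$, and $\|A\|$ is the largest $\ell^1$ norm of a row of the matrix $A$. For functions on $[0,1]^d$, $\|\cdot\|_\infty$ is the supremum norm. The relation $a\lesssim b$ means $a\le c_1b$ for a constant $c_1$. Constants may depend on the fixed quantities $d,l,\cP,\sigma,c,r$ introduced below, but never on $n$, $W$ or $L$.

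\section{Least squares regression with large neural networks}\label{sec:main}

We estimate $m(x)=\E(Y\mid X=x)$, $x\in[0,1]^d$, from a sample $(X_i,Y_i)$, $1\le i\le n$. Put
\[
 \langle g,h\rangle_n=\frac1n\sum_{i=1}^n g(X_i)h(X_i),\qquad
 \|g\|_n^2=\langle g,g\rangle_n,\qquad \|g\|_2^2=\E_X\, g(X)^2 .
\]
We use the first two notations also for vectors of responses and residuals.

The class $\NN(W,L)$ consists of the networks
\[
 g_0(x)=x,\qquad g_{j+1}(x)=(A_jg_j(x)+v_j)_+\quad(0\le j<L),\qquad g(x)=A_Lg_L(x)\in\R,
\]
with at most $W$ units in each hidden layer. The penalty $J$ may be any function of the parameters such that
\begin{equation}\label{eq:J}
 \prod_{j=0}^{L}\|A_j\|\ \le\ J(g)\ \le\ \|A_L\|\prod_{j=0}^{L-1}\max\{1,\|(A_j,v_j)\|\}.
\end{equation}
This includes the penalty $\|A_L\|\prod_{j<L}\|(A_j,v_j)\|$ of \citet{ZX}. We read their product as running over all layers, as it does in the two papers from which they take it. The left and right sides of \eqref{eq:J} are the norms used in those papers, \citet{GRS} and \citet{JWY} respectively.

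\begin{definition}[H\"older norm]
Write $\alpha=p+\beta$ with an integer $p\ge0$ and $0<\beta\le1$. Then $\|g\|_{H^\alpha(\R^t)}\le C$ means that all partial derivatives of $g$ of order at most $p$ are bounded by $C$, and those of order $p$ are $\beta$-H\"older with constant $C$. H\"older functions on a cube are restrictions of such functions.
\end{definition}

\begin{definition}[Hierarchical composition model]
Let $\cP$ be a bounded subset of $[1,\infty)\times(0,\infty)\times\mathbb N^+$. A \emph{component} is a function $g$ with $\|g\|_{H^\alpha(\R^t)}\le C$ for some $(\alpha,C,t)\in\cP$. Let $\cH(d,0,\cP)$ consist of the coordinate functions $x_1,\dots,x_d$. For $l\ge1$, let $\cH(d,l,\cP)$ consist of the functions $g(h_1,\dots,h_t)$, where $g$ is a component and $h_1,\dots,h_t\in\cH(d,l-1,\cP)$.
\end{definition}

Fix $l\ge1$. The exponents in \eqref{eq:ZX}, and the exponent $\kappa$ that governs our proof, are
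\[
 \alpha_1=\inf_{\cP}\frac{2\alpha}{t},\qquad
 \beta_1=\frac1l\inf_{\cP}\frac{\alpha}{t+1},\qquad
 \kappa=\sup_{\cP}\frac{t+2}{2\alpha}.
\]
We work under the following conditions.
\begin{enumerate}
\item[(C1)] The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and $m\in\cH(d,l,\cP)$.
\item[(C2)] The residual $\varepsilon=Y-m(X)$ has law $N(0,\sigma^2)$ and is independent of $X$.
\item[(C3)] $W\gtrsim n^{\omega}$ and $l\le L\le n/(\ln n)^{\tau}$, where
\[
 \omega=\frac{1+5\kappa}{8+4l\kappa}<\frac54,\qquad \tau=(2\beta_1+1)\max\{8,2/\beta_1\}.
\]
\end{enumerate}
Fix any $c>0$, and set
\[
 \lambda=c\sqrt{\frac{L\ln^2n}{n}},\qquad
 \delta^2=\Big(\frac{L\ln^2n}{n}\Big)^{\frac1{2+l\kappa}},
 \qquad\text{so that}\quad \lambda=c\,\delta^{2+l\kappa}.
\]
This $\lambda$ is the penalty strength of \citet{ZX}. The estimator $\hat m$ is any network that minimizes
\[
 \|Y-g\|_n^2+\lambda J(g),\qquad g\in\NN(W,L),
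\]
either exactly or to within $\delta^2$ of the infimum.

\begin{theorem}[Empirical error]\label{thm:emp}
Assume (C1)--(C3) and fix $r>0$. For all large $n$, with probability $1-O(n^{-r})$,
\[
 \|\hat m-m\|_n^2\lesssim\delta^2\le (n/L)^{-\frac{\beta_1}{2\beta_1+1}}.
\]
The same bound holds for $\E\|\hat m-m\|_n^2$. In particular, \eqref{eq:ZX} holds in both senses.
\end{theorem}

\begin{theorem}[Prediction error]\label{thm:pred}
Under the same assumptions, for all large $n$, with probability $1-O(n^{-r})$,
\[
 \|\hat m-m\|_2^2\lesssim\delta^2\le (n/L)^{-\frac{\beta_1}{2\beta_1+1}}.
\]
\end{theorem}

The comparison of the two rates is arithmetic. Since $(t+2)/2\le\frac34(t+1)$, we have $l\kappa\le 3/(4\beta_1)$, and hence
\[
 \frac1{2+l\kappa}\ge\frac{4\beta_1}{8\beta_1+3}>\frac{\beta_1}{2\beta_1+1}.
\]
For $n\ge3$, condition (C3) gives $\ln^2n\le(n/L)^{1/(8\beta_1+4)}$, that is, $L\ln^2n/n\le(n/L)^{-(8\beta_1+3)/(8\beta_1+4)}$. Raising this to the power $1/(2+l\kappa)$ and using (C3) once more, we get
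\begin{equation}\label{eq:rates}
 \delta^2\le(n/L)^{-\frac{\beta_1}{2\beta_1+1}}\le\frac1{\ln^2n}\le1 .
\end{equation}

\begin{remark}[The role of (C3)]
Condition (C3) makes explicit the sizes for which \eqref{eq:ZX} is meant. The width exponent $c(\cP)$ is left unspecified in the statement of \citet{ZX}, and (C3) shows that $5/4$ always works. Their proof requires depth at least $2l(\log_2(t_{\max}+\alpha_{\max})+1)$, where the maxima are over $\cP$. We require only $l$.

They state no upper limit on the depth, but \eqref{eq:ZX} is false without one. Take $X$ uniform on $[0,1]$, $m(x)=x$ and $L=\lceil Bn/\ln^2n\rceil$, so that $\lambda\ge c\sqrt B$. Comparison with the zero network gives $\lambda J(\hat m)\le\|Y\|_n^2+\delta^2$. If the constant $B$ is large, $\hat m$ is therefore $\frac12$-Lipschitz with probability tending to one. Then $\|\hat m-m\|_n^2$ is at least a quarter of the empirical variance of the $X_i$, whereas the right side of \eqref{eq:ZX} tends to zero. So only the power of the logarithm in our upper limit could be improved.
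\end{remark}

\section{Proofs}

\subsection{A tail bound for Rademacher sums}

Let $\varphi_b(y)=(y+b)_+-b_+$. This function vanishes at $y=0$ and is $1$-Lipschitz in each of $y$ and $b$. For $|y|\le1$ it equals $y$ when $b\ge1$, and $0$ when $b\le-1$. Define classes of functions on $[0,1]^d$ by
\[
 \G_0=\conv\{\pm1,\pm x_1,\dots,\pm x_d\},\qquad
 \G_{j+1}=\conv\{\pm\varphi_b\circ u:\ u\in\G_j,\ b\in\R\},\qquad \G=\G_L .
\]
By induction, $\G$ is convex and symmetric and contains the constant $1$. Its members are bounded by $1$ and are $1$-Lipschitz for $|\cdot|_\infty$. Moreover, whatever the width,
\begin{equation}\label{eq:scale}
 g-g(0)\in J(g)\,\G\qquad\text{for all }g\in\NN(W,L).
\end{equation}
To see this, put $\rho_j=\|A_0\|\cdots\|A_j\|$. We may assume $\rho_L>0$, since otherwise $g$ is constant. We claim that every coordinate of $A_j(g_j-g_j(0))$ lies in $\rho_j\G_j$. This is clear for $j=0$. If it holds for $j$, each coordinate of $A_jg_j+v_j$ has the form $\rho_j(u+b)$ with $u\in\G_j$ and $u(0)=0$. The corresponding coordinate of $g_{j+1}-g_{j+1}(0)$ is then $\rho_j\,\varphi_b\circ u$, which gives the claim for $j+1$. The case $j=L$ proves \eqref{eq:scale}, because $\rho_L\le J(g)$.

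\begin{lemma}\label{lem:tail}
Let $z_1,\dots,z_k\in[0,1]^d$, let $a\in\R^k$ have $|a|_2=1$, and let $\xi_1,\dots,\xi_k$ be independent uniform signs. For $s>0$,
\[
 \Prob\Big(\sup_{u\in\G}\sum_{i=1}^k\xi_ia_iu(z_i)\ge s\Big)\le(2d+2)(17k)^Le^{-s^2/2}.
\]
\end{lemma}

\begin{proof}
The sum is at most $|a|_1\le\sqrt k$, so assume $s\le\sqrt k$. Put
\[
 Z(u)=s\sum_i\xi_ia_iu(z_i),\qquad E_j=\E\sup_{u\in\G_j}e^{Z(u)}.
\]
As $Z$ is linear, each supremum may be taken over the generators of the convex hull. Thus $\cosh y\le e^{y^2/2}$ gives $E_0\le(2d+2)e^{s^2/2}$. By Markov's inequality, the probability in the lemma is at most $e^{-s^2}E_L$. It therefore suffices to prove $E_{j+1}\le17kE_j$.

In a generator $\pm\varphi_b\circ u$ we may take $|b|\le1$. Rounding $b$ to a multiple of $1/k$ changes $Z$ by at most $s|a|_1/k\le1$. Hence
\[
 E_{j+1}\le e\sum_{\varphi}\E\sup_{u\in\G_j}e^{Z(\varphi\circ u)},
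\]
where $\varphi$ runs over $2(2k+1)$ maps that are $1$-Lipschitz and vanish at $0$. Since $2e(2k+1)\le17k$, it remains to bound each term by $E_j$.

We remove $\varphi$ from one summand of $Z$ at a time. Fix all signs except $\xi_i$, and let $p_u>0$ be the exponential of the sum of the other summands. Put
\[
 y_u=sa_iu(z_i),\quad y_u'=sa_i\varphi(u(z_i)),\quad
 M_\pm=\sup_up_ue^{\pm y_u},\quad M=\max\{M_+,M_-\}.
\]
For any $u,v$, the numbers $P=p_ue^{y_u'}$ and $Q=p_ve^{-y_v'}$ are at most $M$, and $PQ\le p_up_ve^{|y_u-y_v|}\le M_+M_-$. From $(M-P)(M-Q)\ge0$ we obtain
\[
 P+Q\le M+PQ/M\le M_++M_- .
\]
Taking suprema over $u$ and $v$ shows that removing $\varphi$ does not decrease the average over $\xi_i$.
\end{proof}

\subsection{Network approximation with a small norm}

The two lemmas of this subsection hold for every $\delta\in(0,1]$, with constants independent of $\delta$.

\begin{lemma}\label{lem:one}
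Let $g$ be a component with parameters $(\alpha,C,t)$, and let $R\ge1$ be a constant. There is a function $\psi(z)=\sum_{j=1}^qa_j(w_j\cdot z+b_j)_+$ with $|w_j|_1+|b_j|\le1$ such that
\[
 \sup_{[-R,R]^t}|g-\psi|\lesssim\delta,\qquad
 \sum_j|a_j|\lesssim\delta^{-\kappa},\qquad q\lesssim\delta^{-(1+5\kappa)/2}.
\]
\end{lemma}

\begin{proof}
By approximating $g(R\,\cdot)$ and then substituting $z/R$, we may take $R=1$. Multiply $g$ by a smooth cutoff that equals $1$ on $[-1,1]^t$ and is supported in $(-\pi,\pi)^t$, and extend the product $2\pi$-periodically. These operations increase the H\"older norm by at most a constant factor. We still call the result $g$, and denote its Fourier coefficients by $\hat g(k)$, $k\in\mathbb Z^t$.

\medskip\noindent{\sc Step 1. A trigonometric polynomial.}
Fix a real Schwartz function $K$ whose Fourier transform $\hat K(\zeta)=\int K(y)e^{-i\zeta\cdot y}dy$ equals $1$ near $0$ and vanishes outside $[-1,1]^t$. With $N=\delta^{-1/\alpha}$, let
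\[
 T(z)=\int g(z-y/N)K(y)\,dy=\sum_{|k|_\infty\le N}c_ke^{ik\cdot z},
 \qquad c_k=\hat K(k/N)\,\hat g(k).
\]
The kernel $K$ has integral $1$, and all its other moments vanish. Taylor's formula at $z$ therefore gives $|T(z)-g(z)|\lesssim N^{-\alpha}=\delta$.

Since $\alpha\ge1$, the function $g$ is Lipschitz. Parseval's identity for $g$ and its gradient gives $\sum_k(1+|k|_1)^2|c_k|^2\lesssim1$. Put $B_k=(1+|k|_1)^2|c_k|$. By Cauchy--Schwarz,
\[
 \sum_kB_k\lesssim\Big(\sum_{|k|_\infty\le N}(1+|k|_1)^2\Big)^{1/2}\lesssim N^{1+t/2}\le\delta^{-\kappa}.
\]

\noindent{\sc Step 2. Linear interpolation.}
As $T$ is real, $T(z)=\sum_k\phi_k(w_k\cdot z)$, where
\[
 w_k=\frac{k}{1+|k|_1},\qquad \phi_k(y)=\operatorname{Re}\big(c_ke^{i(1+|k|_1)y}\big).
\]
Here $|w_k\cdot z|\le1$ on the cube, and $\phi_k,\phi_k',\phi_k''$ are bounded by $B_k$. The piecewise linear interpolant of $\phi_k$ on $[-1,1]$ with mesh $1/M$ has error at most $B_k/M^2$. It can be written as
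\[
 \phi_k(-1)\,(1)_++\sum_{j=-M}^{M-1}a_{kj}\,(y-j/M)_+ .
\]
The first coefficient $a_{k,-M}$ is a slope, of size at most $B_k$. The other $a_{kj}$ are changes of slope, of size at most $B_k/M$. So the absolute values of all the coefficients sum to at most $4B_k$.

Take $M=\lceil\delta^{-(1+\kappa)/2}\rceil$, substitute $y=w_k\cdot z$, and sum over $k$. The interpolation errors add up to $O(\delta^{-\kappa}/M^2)=O(\delta)$. The number of units is $O(N^tM)$, and $N^t\le\delta^{-2\kappa}$. Finally, halve the argument of each unit and double its coefficient to get $|w_j|_1+|b_j|\le1$.
\end{proof}

\begin{lemma}\label{lem:comp}
For $m\in\cH(d,l,\cP)$ and $L\ge l$, there is a network $f$ of depth $L$ and width $O(\delta^{-(1+5\kappa)/2})$ with $\|f-m\|_\infty\lesssim\delta$ and $J(f)\lesssim\delta^{-l\kappa}$.
\end{lemma}

\begin{proof}
By induction on $l$, we construct $f$ with the stated error and width, with $l$ hidden layers satisfying $\|(A_j,v_j)\|\le1$, and with output norm $\|A_l\|\lesssim\delta^{-l\kappa}$. For $l=0$, take the coordinate function itself.

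Let $m=g(h_1,\dots,h_t)$, and let $f_1,\dots,f_t$ be the networks already constructed for $h_1,\dots,h_t$. Their output norms are at most some $U$ with $1\le U\lesssim\delta^{-(l-1)\kappa}$. Since the $h_i$ are bounded and $\delta\le1$, the $f_i$ are bounded on $[0,1]^d$ by a constant $R$. Take $\psi$ from Lemma~\ref{lem:one}, run the $f_i$ in parallel, and set
\[
 f=\psi(f_1,\dots,f_t)=\sum_jUa_j\Big(\frac{w_j\cdot(f_1,\dots,f_t)+b_j}{U}\Big)_+ .
\]
This adds one hidden layer, whose rows have norm at most $1$, biases included. The output norm is $U\sum_j|a_j|\lesssim\delta^{-l\kappa}$, and the width keeps the stated order. Because $g$ is Lipschitz,
\[
 \|f-m\|_\infty\lesssim\sup_{[-R,R]^t}|\psi-g|+\max_i\|f_i-h_i\|_\infty\lesssim\delta .
\]
This completes the induction.

Hidden units are nonnegative, so inserting $L-l$ identity layers before the output does not change the function. Then \eqref{eq:J} bounds $J(f)$ by the output norm.
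\end{proof}

\subsection{Proof of Theorem \ref{thm:emp}}

\noindent{\sc Step 1. One good event.}
Let $\Omega$ be the event that $\langle\varepsilon,u\rangle_n\le\lambda/8$ for all $u\in\G$. Given the $X_i$ and $|\varepsilon_i|$, the signs of the $\varepsilon_i$ are independent and uniform. Apply Lemma~\ref{lem:tail} with $a_i=|\varepsilon_i|/(\sqrt n\|\varepsilon\|_n)$ and $s=\sqrt n\lambda/(16\sigma)$. This gives
\[
 \Prob(\Omega^c)\le\Prob(\|\varepsilon\|_n>2\sigma)+(2d+2)\Big(17n\,e^{-c^2\ln^2n/(512\sigma^2)}\Big)^L .
\]
The first term is at most $(\sqrt2/e)^n$, by Markov's inequality and $\E e^{\varepsilon^2/(4\sigma^2)}=\sqrt2$. Hence $\Prob(\Omega^c)=O(n^{-r})$ for every $r$, uniformly in $L$.

\medskip\noindent{\sc Step 2. Expanding the square.}
Take $f$ from Lemma~\ref{lem:comp}. Its width is $O((n/\ln^2n)^{\omega})$, so $f\in\NN(W,L)$ for large $n$. Also $\lambda J(f)\lesssim\delta^2$ and $\lambda\lesssim\delta$.

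Put $h=\hat m-f$ and $S=J(\hat m)+J(f)$. By \eqref{eq:scale}, $h-h(0)\in S\G$, and so $|h(0)|\le S+\|h\|_n$. Since $\pm1\in\G$, it follows that
\begin{equation}\label{eq:h}
 h\in(2S+\|h\|_n)\,\G .
\end{equation}
Compare the objective at $\hat m$ and at $f$, expand the square, and add $\lambda J(f)$ to both sides. On $\Omega$, using \eqref{eq:h}, we obtain
\begin{align*}
 \|h\|_n^2+\lambda S
 &\le2\langle\varepsilon,h\rangle_n+2\langle m-f,h\rangle_n+2\lambda J(f)+\delta^2\\
 &\le\tfrac12\lambda S+\big(\tfrac14\lambda+2\|m-f\|_\infty\big)\|h\|_n+2\lambda J(f)+\delta^2\\
 &\le\tfrac12\lambda S+\tfrac12\|h\|_n^2+O(\delta^2).
\end{align*}
Therefore
\begin{equation}\label{eq:main}
 \|h\|_n^2+\lambda S\lesssim\delta^2\qquad\text{on }\Omega .
\end{equation}
As $\|f-m\|_\infty\lesssim\delta$, this proves $\|\hat m-m\|_n^2\lesssim\delta^2$ on $\Omega$.

\medskip\noindent{\sc Step 3. The expectation.}
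Comparison with the zero network gives $\|Y-\hat m\|_n\le\|Y\|_n+1$. Thus $\|\hat m-m\|_n\le2\|\varepsilon\|_n+\|m\|_\infty+1$, which has a bounded fourth moment. By Cauchy--Schwarz and Step 1 with $r=2$, the event $\Omega^c$ contributes $O(1/n)=O(\delta^2)$ to $\E\|\hat m-m\|_n^2$. Together with \eqref{eq:rates}, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:pred}}

Inequality \eqref{eq:main} controls the scale of $h$ as well as its empirical norm. It is therefore enough to compare the two norms on $\G$.

\begin{lemma}\label{lem:norms}
With probability $1-O(n^{-r})$, every $u\in\G$ satisfies
\[
 \|u\|_2^2\lesssim\|u\|_n^2+\frac{L\ln^4n}{n}.
\]
\end{lemma}

\begin{proof}
Rounding $X$ and the $X_i$ to the grid $\Gamma=\{1/n,2/n,\dots,1\}^d$ changes each squared norm by at most $2/n$. So we may assume $X\in\Gamma$. Let $\mu$ be the law of $X$ and $\mu_n$ the empirical law.

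Fix $\gamma\in(0,1)$. Say that $u$ is \emph{high} at $z$ if $u(z)\ge2\gamma$, and \emph{low} at $z$ if $u(z)\le\gamma$. A family $\F\subseteq\G$ \emph{shatters} $I\subseteq\Gamma$ if every assignment of these two labels to $I$ is realized by a member of $\F$. Let $\nu(\F)$ be the number of sets shattered by $\F$. The empty set counts whenever $\F$ is nonempty.

\medskip\noindent{\sc Step 1. Shattered sets are small.}
Suppose $\G$ shatters $\{z_1,\dots,z_k\}$. For a sign vector $\xi$, choose $u_\xi\in\G$ high where $\xi_i=1$ and low where $\xi_i=-1$. Then $v=(u_\xi-u_{-\xi})/2\in\G$ satisfies $\xi_iv(z_i)\ge\gamma/2$ for all $i$. Lemma~\ref{lem:tail}, with $a_i=k^{-1/2}$ and $s=\gamma\sqrt k/2$, gives
\[
 1\le(2d+2)(17k)^Le^{-k\gamma^2/8}.
\]
Since $k\le n^d$, we get $k\lesssim\gamma^{-2}L\ln n$. Hence $\ln\nu(\G)\lesssim\gamma^{-2}L\ln^2n$.

\medskip\noindent{\sc Step 2. Encoding the level sets.}
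Given $\F$ and $z$, let $\F^+$ and $\F^-$ consist of the members of $\F$ that are high and low at $z$, respectively. Neither shatters a set containing $z$. A set $I$ shattered by either is shattered by $\F$, and if both shatter $I$, then $\F$ also shatters $I\cup\{z\}$. Thus
\[
 \nu(\F^+)+\nu(\F^-)\le\nu(\F).
\]
Call the label whose subfamily has the smaller count \emph{rare}, choosing ``high'' in a tie.

For $u\in\G$, start with $\F=\G$ and visit the points $z\in\Gamma$ in a fixed order. If $u$ has the rare label at $z$, then mark $z$, assign it that label, and replace $\F$ by the corresponding subfamily. Otherwise assign $z$ the other label and keep $\F$. Let $B_u$ be the set of points assigned ``high''. A point at which $u$ is high or low receives that label, so on $\Gamma$,
\[
 \{u\ge2\gamma\}\subseteq B_u\subseteq\{u>\gamma\}.
\]
The family $\F$ always contains $u$, so $\nu(\F)\ge1$, and each mark at least halves $\nu(\F)$. Hence at most $\log_2\nu(\G)$ points are marked. The marked points determine the whole procedure, and therefore $B_u$. The number of distinct sets $B_u$ is thus at most
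\[
 (n^d+1)^{\log_2\nu(\G)}=\exp\big(O(\gamma^{-2}L\ln^3n)\big).
\]

\noindent{\sc Step 3. A union bound.}
For a fixed set $B$,
\[
 \E e^{-n\mu_n(B)}=\big(1-(1-e^{-1})\mu(B)\big)^n\le e^{-n\mu(B)/2}.
\]
So $\mu(B)\le2\mu_n(B)+2y/n$ except with probability $e^{-y}$. Apply this to all the sets $B_u$ at the levels $\gamma=2^{-j}$, $1\le j\le\lceil\log_2n\rceil$, with $y$ a large constant times $\gamma^{-2}L\ln^3n$. With probability $1-O(n^{-r})$, for all these $\gamma$ and all $u\in\G$,
\[
 \gamma^2\mu(u\ge2\gamma)\le2\gamma^2\mu_n(u>\gamma)+O(L\ln^3n/n).
\]
Now sum over the levels. Since $|u|\le1$, we have pointwise
\[
 u_+^2\le\frac4{n^2}+16\sum_\gamma\gamma^2\,\mathbf 1\{u\ge2\gamma\},
 \qquad
 \sum_\gamma\gamma^2\,\mathbf 1\{u>\gamma\}\le\frac43u_+^2 .
\]
It follows that $\|u_+\|_2^2\lesssim\|u_+\|_n^2+L\ln^4n/n$. Adding the same inequality for $-u\in\G$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
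Work on the intersection of $\Omega$ with the event of Lemma~\ref{lem:norms}. By \eqref{eq:h}, \eqref{eq:main} and $\lambda\lesssim\delta$, we have $h=\rho u$ with $u\in\G$ and $0\le\rho\lesssim\delta^2/\lambda$. Hence
\[
 \|h\|_2^2\lesssim\|h\|_n^2+\frac{\delta^4}{\lambda^2}\cdot\frac{L\ln^4n}{n}
 \lesssim\delta^2+\delta^4\ln^2n\lesssim\delta^2,
\]
where the last step uses \eqref{eq:rates}. Since $\|f-m\|_\infty\lesssim\delta$, the theorem follows.
\end{proof}

\end{document}
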